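# Exact Worst-Case Convergence Rates of a Constraint-Reduced Algorithm for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park proved that a constraint-reduced predictor-corrector algorithm for semidefinite programming has Q-order at least $1+\min(\sigma,1/2)$ under the Slater condition and strict complementarity. Here $\sigma>0$ sets the accuracy of the repeated corrector step. Under the same assumptions, we determine the worst case over all problems, starting points and choices of active blocks that the algorithm permits. With the shortest permitted predictor step, Park's order is exact for every $\sigma$. With the longest step, the exact order is $\lambda(\sigma)=1+\min\{\sigma,\max(1/2,\sigma-2),1\}$, so quadratic convergence is guaranteed if and only if $\sigma\ge3$. As $\varepsilon\to0$, the worst-case number of Newton steps grows like $(\log\log(1/\varepsilon))^2$, and we find its leading constant. This growth occurs on a linear program with two variables, on which the unreduced algorithm needs only $O(\log\log(1/\varepsilon))$ steps.

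**Keywords:** Semidefinite programming, Interior point methods, Constraint reduction, Local convergence, Lower bounds.
**AMS Classification:** 90C22, 65K05, 90C51

## 1 Introduction

Constraint reduction makes an interior point iteration cheaper by leaving some constraints out of the Schur complement matrix. The saving is useful only if convergence does not slow down too much. This paper determines how slow local convergence can be for the constraint-reduced algorithm SDP:ReducedLocal of Park [1] for semidefinite programming (SDP).

For linear programming (LP), the predictor-corrector method converges quadratically [2]. For SDP, Kojima, Shida and Shindoh [3] obtained superlinear convergence by repeating the corrector step. Potra and Sheng [4] removed their nondegeneracy assumption. Luo, Sturm and Zhang [5] obtained orders approaching two for a feasible method with shrinking neighborhoods. None of these methods reduces constraints.

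Several constraint-reduced methods for LP and quadratic programming converge quadratically under nondegeneracy assumptions [6, 7]. For SDP, Park and O'Leary [8] gave a polynomial constraint-reduced method, and Park [1] combined it with the repeated corrector. His algorithm corrects until the relative distance to the central path is at most $\tau^\sigma$, where $\tau$ is the path parameter. He proved that the Q-order is at least $1+\min(\sigma,1/2)$ and that each iteration needs $O(\log\log(1/\tau))$ corrector steps. A variant with a different corrector direction [9] is not studied here. We know of no earlier lower bounds for either of Park's estimates.

The algorithm allows any predictor step length in an interval $[\widehat\theta,\breve\theta]$, and any set of active blocks that passes its tests. Under the Slater condition and strict complementarity, we prove that the infimum of the Q-order over all permitted runs is as follows.

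| | $\sigma\le\frac12$ | $\frac12\le\sigma\le\frac52$ | $\frac52\le\sigma\le3$ | $\sigma\ge3$ |
|---|---|---|---|---|
| shortest step $\widehat\theta$ | $1+\sigma$ | $3/2$ | $3/2$ | $3/2$ |
| longest step $\breve\theta$ | $1+\sigma$ | $3/2$ | $\sigma-1$ | $2$ |

We write $\lambda(\sigma)$ for the second row. It also governs the total work: for either step rule, the worst-case coefficient of $(\log_2\ln(1/\varepsilon))^2$ in the number of Newton steps is $1/(2\log_2\lambda(\sigma))$.

Our general lower bound uses a specially chosen start and adversarial active blocks. Two small examples use the standard start and the incremental block selection described in [1], and they show that the reduction itself causes a loss.

- On an SDP of order four, with the shortest step and $\sigma\ge1$, reduction lowers the Q-order from at least $2$ to exactly $3/2$.
- On an LP with two variables, for every $\sigma$ and every step rule, reduction raises the number of corrector steps per iteration from $O(1)$ to $\log_2\ln(1/\tau)+O(1)$.

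Sects. 2 and 3 describe the problem and the algorithm. Sect. 4 proves the improved convergence guarantees. Sect. 5 constructs the examples and derives the exact worst case, and Sect. 6 concludes.

## 2 Block-constrained Semidefinite Programming

We consider the pair

$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^Ty+Z=C,\ Z\succeq0\}.$$

Here $(\mathcal AX)_i=A_i\bullet X$, the $A_i$ are linearly independent, and all matrices are symmetric with a common block diagonal structure. An LP is the case in which all blocks have size one.

**Assumption 2.1.** *Both problems have strictly feasible points, and some optimal pair satisfies $X^*+Z^*\succ0$.*

This assumption holds throughout. Unmarked norms are Frobenius or Euclidean, and $\operatorname{symm}(G)=(G+G^T)/2$. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. For small $\tau>0$, let $\Lambda(\tau)=\log_2\ln(1/\tau)$.

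The residuals of a point are $r_p=b-\mathcal AX$ and $R_d=C-Z-\mathcal A^Ty$. Its *proximity* at parameter $\tau$ is

$$\gamma=\|Z^{1/2}XZ^{1/2}-\tau I\|/\tau .$$

The neighborhood $\mathcal N(\beta,\tau)$ consists of the positive definite pairs with $\gamma\le\beta$.

A positive definite starting point with parameter $\tau_0$ and residuals $(r_p^0,R_d^0)$ determines the *central path* $(X(\tau),y(\tau),Z(\tau))$ for $0<\tau\le\tau_0$. This is the positive definite point with residuals $(\tau/\tau_0)(r_p^0,R_d^0)$ and $X(\tau)Z(\tau)=\tau I$.

**Lemma 2.1** (Preiß and Stoer [10]; see Halická [11] for the feasible case). *The central path extends analytically to $\tau=0$, where it is an optimal solution.*

The limit is strictly complementary, because $X'(0)Z(0)+X(0)Z'(0)=I$ excludes a common null vector of $X(0)$ and $Z(0)$.

## 3 Constraint-reduced SDP Method

### 3.1 Constraint-reduced HKM Direction

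Choose a set $J$ of *inactive* blocks, and let $\Pi$ be the projection that sets these blocks to zero. For a target $\mu$ and right-hand sides $(r,R)$, the direction of [1, 8] solves

$$\mathcal A\Delta X=r,\qquad \mathcal A^T\Delta y+\Delta Z=R,\qquad X+\Delta X=\mu Z^{-1}+\operatorname{symm}\big(X(\Pi\mathcal A^T\Delta y-R)Z^{-1}\big). \tag{1}$$

The reduced Schur complement of this system must be nonsingular, which means that $\Pi\mathcal A^T$ is injective. The last equation can be rewritten as

$$\Delta X+\operatorname{symm}(X\Delta ZZ^{-1})=\mu Z^{-1}-X-\Delta X_\epsilon,\qquad \Delta X_\epsilon=(I-\Pi)\operatorname{symm}\big(X(\mathcal A^T\Delta y)Z^{-1}\big). \tag{2}$$

A step with $J=\emptyset$ is *unreduced*, and is always permitted. With $\tau$ the current parameter, put

$$\delta=\frac{\|Z^{1/2}\Delta X\Delta ZZ^{-1/2}\|}{\tau},\qquad \delta_\epsilon=\frac{\|Z^{1/2}\Delta X_\epsilon Z^{1/2}\|}{\tau},\qquad \delta_x=\|Z^{1/2}\Delta XZ^{1/2}\| .$$

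### 3.2 Constraint-reduced Algorithm

Fix any parameters satisfying

$$\frac{\beta^2}{2(1-\beta)^2}<\alpha<\beta<\frac12,\qquad 0<\zeta<\frac1\beta-2,\qquad 0<\omega<\frac12,\qquad C_\epsilon>0,\qquad\sigma>0 .$$

**Algorithm SDP:ReducedLocal** [1]. Start in $\mathcal N(\alpha,\tau_0)$. For $k=0,1,\dots$, set $\tau=\tau_k$ and do the following.

1. **Predictor.** Solve (1) with $(\mu,r,R)=(0,r_p,R_d)$, for a set $J$ such that
$$\delta_\epsilon\le\min\{\omega\delta_x/\tau,\ C_\epsilon\max(\gamma,\sqrt\tau)\}. \tag{3}$$
Take a step of length $\bar\theta\in[\widehat\theta,\breve\theta]$, and set $\tau_{k+1}=\bar\tau=(1-\bar\theta)\tau$. If $\bar\theta=1$, stop with an optimal solution.
2. **Corrector.** At parameter $\bar\tau$, take full steps (1) with $(\mu,r,R)=(\bar\tau,0,0)$ until $\gamma\le\min(\bar\tau^\sigma,\alpha)$. Each step uses a set $J$ such that
$$\delta_\epsilon<\zeta\gamma^2. \tag{4}$$

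Tests (3) and (4) are Conditions 4.1 and 4.2 of [1]. The *longest step* $\breve\theta\le1$ is the largest length up to which the trial points stay in $\mathcal N(\beta,(1-\theta)\tau)$. The *shortest step* $\widehat\theta$ is the root in $(0,1]$ of

$$\delta\theta^2+\delta_\epsilon\theta=(\beta-\alpha)(1-\theta). \tag{5}$$

In particular, $1-\bar\theta\le(\delta+\delta_\epsilon)/(\beta-\alpha)$.

A *run* is any sequence generated in this way in exact arithmetic. One way to choose $J$ is the *incremental rule* of [1, Sect. 3.2]. It sorts the blocks by decreasing $\|X_j\|\,\|Z_j^{-1}\|$ and keeps the shortest initial segment that is permitted.

The *Q-order* of an infinite run is $\liminf_k\ln\tau_{k+1}/\ln\tau_k$. Let $q_k$ be the number of corrector steps that produce iterate $k$. We count Newton steps by

$$T(\varepsilon)=\sum_{k\ge1:\ \tau_k>\varepsilon}(1+q_k).$$

Rejected trials of $J$ are not counted.

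**Theorem 3.1** (Park [1, Theorems 4.1 and 4.2, and proof of Lemma 4.1]). *On every infinite run, $\tau_k\to0$, the residuals equal $(\tau_k/\tau_0)(r_p^0,R_d^0)$, and $\tau_{k+1}=O(\tau_k^{1+\min(\sigma,1/2)})$. Every corrector step satisfies $\gamma^+\le(\zeta+2)\gamma^2$.*

Since $(\zeta+2)\beta<1$, it follows that

$$q_k\le\Lambda(\tau_k)+O(1). \tag{6}$$

## 4 Improved Convergence Guarantees

We compare the predictor with the tangent of the central path, as Luo, Sturm and Zhang [5] did for an unreduced method. Lemma 4.2 makes this comparison, and Lemma 4.3 refines it for $\sigma\ge5/2$. Throughout the section we fix an infinite run and take $k$ large.

### 4.1 The Predictor and the Tangent

Choose an orthonormal basis in each block that diagonalizes $X(0)$ and $Z(0)$. Let $B$ and $N$ index their respective positive diagonal entries. Let $D$ be diagonal, with entries $1$ on $B$ and $\tau^{-1/2}$ on $N$. We scale primal and dual matrices by

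$$\tilde X=DXD,\qquad \tilde Z=\tau^{-1}D^{-1}ZD^{-1}.$$

This preserves primal-dual orthogonality. It also preserves $\gamma$, $\delta$, $\delta_\epsilon$ and $\delta_x/\tau$, if the scaled parameter is taken to be $1$.

Let $(\tilde X^c,\tilde Z^c)$ be the scaled central point. By Lemma 2.1 both matrices are bounded. They are inverse to each other, so both are uniformly positive definite.

**Lemma 4.1.** *The iterates satisfy $\|\tilde X-\tilde X^c\|+\|\tilde Z-\tilde Z^c\|=O(\gamma)$.*

*Proof.* This estimate is standard. See the Appendix. □

Define $H(V)=\operatorname{symm}(\tilde XV\tilde Z^{-1})$, and let $H^c$ be the same operator at the central point. Both are bounded and uniformly positive definite, both commute with $\Pi$, and $H-H^c=O(\gamma)$.

Let $P$ and $Q$ be the scaled versions of $\tau X'(\tau)$ and $\tau Z'(\tau)$. They are bounded. For the predictor direction, put

$$U=\Delta\tilde X+P,\qquad V=\Delta\tilde Z+Q .$$

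**Lemma 4.2** (Tangent Estimate). *We have $\|U\|+\|V\|=O(\gamma+\delta_\epsilon)$ and $\delta=O(\tau+\gamma+\delta_\epsilon)$. In particular, a run with unreduced predictors has Q-order at least $1+\min(\sigma,1)$.*

*Proof.* Differentiating the residual equations of the path gives

$$\mathcal A(\Delta X+\tau X')=0,\qquad \Delta Z+\tau Z'=-\mathcal A^T(\Delta y+\tau y').$$

Hence $U\bullet V=0$. Differentiating $X(\tau)=\tau Z(\tau)^{-1}$ gives $P+H^cQ=\tilde X^c$, so (2) yields $U+HV=O(\gamma+\delta_\epsilon)$. Taking the inner product with $V$ proves the first estimate.

Next, $PQ=\tau DX'Z'D^{-1}$. At $\tau=0$, the $NB$ block of the identity $X''Z+2X'Z'+XZ''=0$ gives $(X'Z')_{NB}=0$. Thus $(X'Z')_{NB}=O(\tau)$ and $PQ=O(\tau)$. Since $\delta=O(\|(U-P)(V-Q)\|)$, the second estimate follows. The last claim follows from (5) and $\gamma\le\tau^\sigma$. □

### 4.2 The Longest Step

Test (3) permits a perturbation of size $\sqrt\tau$. We show that, at a sufficiently well centered point, the resulting error in the $BB$ and $NN$ blocks is smaller than this.

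**Lemma 4.3.** *Let $\sigma\ge5/2$ and $\rho=\tau^{\lambda(\sigma)-1}$. There is a constant $K$ such that, if $\theta\ge0$ and $1-\theta\ge K\rho$, the predictor's trial point is positive definite and has proximity $O(\sqrt{\rho/(1-\theta)})$ at parameter $(1-\theta)\tau$.*

*Proof.* By (3) and Lemma 4.2, $U,V=O(\sqrt\tau)$. There are finitely many sets $J$, so it suffices to treat the iterations that use one fixed $J$ occurring infinitely often. A superscript $c$ will denote the predictor with this same $J$, computed at the central point.

Let $Y=\mathcal A^T\Delta y$ and $G=\tilde Y-\tilde Y^c$. Both $\tilde R_d$ and $\tilde Y=\tilde R_d-\Delta\tilde Z$ are bounded. So (1) gives

$$(\tilde X+\Delta\tilde X)-(\tilde X^c+\Delta\tilde X^c)=H^c\Pi G+O(\gamma).$$

Both full steps satisfy the primal equality constraints, so the left side is orthogonal to $G$. Therefore $\|\Pi G\|^2=O(\gamma\|G\|)$.

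The fixed map $\Pi\mathcal A^T$ is injective, and dual scaling multiplies entries by factors between $1$ and $1/\tau$. Hence $\tau\|G\|=O(\|\Pi G\|)$. We conclude that

$$\|G\|+\|U-U^c\|+\|V-V^c\|=O(\gamma/\tau^2)=O(\tau^{\sigma-2}). \tag{7}$$

In particular, $U^c,V^c=O(\sqrt\tau)$ along these iterations. By Lemma 2.1 and Cramer's rule, the unscaled direction at the central point is meromorphic in $\tau$ at $0$. The $BB$ and $NN$ blocks are scaled by integer powers of $\tau$, so these blocks of $U^c$ and $V^c$ are meromorphic too. A meromorphic function that is $O(\sqrt\tau)$ along a sequence tending to $0$ is $O(\tau)$. By (7), the $BB$ and $NN$ blocks of $U$ and $V$ are therefore $O(\tau+\tau^{\sigma-2})=O(\rho)$. Their other blocks are $O(\sqrt\tau)=O(\sqrt\rho)$.

By Taylor's formula,

$$X+\theta\Delta X-X((1-\theta)\tau)=(X-X(\tau))+\theta(\Delta X+\tau X'(\tau))+O(\tau^2),$$

and likewise for $Z$. In the scaling at $\tau$, these differences are $O(\rho)$ on $BB$ and $NN$, and $O(\sqrt\rho)$ elsewhere. Passing to the scaling at $(1-\theta)\tau$ multiplies the former by at most $(1-\theta)^{-1}$ and the latter by $(1-\theta)^{-1/2}$. The scaled trial point is thus within $O(\sqrt{\rho/(1-\theta)})$ of the scaled central point, which proves the claim. □

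**Theorem 4.1** (Longest Step). *Every infinite run with $\bar\theta=\breve\theta$ satisfies $\tau_{k+1}=O(\tau_k^{\lambda(\sigma)})$.*

*Proof.* For $\sigma\le5/2$ this is Theorem 3.1. Otherwise Lemma 4.3 gives $1-\breve\theta=O(\rho)$. □

## 5 Lower Bounds

Sect. 5.1 treats the shortest step, and Sect. 5.2 shows that (6) is attained. Sect. 5.3 matches Theorem 4.1 for every step rule. Sect. 5.4 combines these results.

### 5.1 An SDP with Order Exactly 3/2

Let $\kappa=\min(1/2,C_\epsilon)$. Consider the problem with three blocks

$$\min\ W_{22}\quad\text{s.t.}\quad X_1+W_{11}=3,\quad X_1+X_2+2\kappa W_{12}=4,\quad X_1,X_2\ge0,\quad W\in\mathcal S^2_+ . \tag{8}$$

The points $(2,2,I)$ and $y=(-1,-1)$ are strictly feasible. The point $(2,2,\operatorname{diag}(1,0))$ with $y=0$ is a strictly complementary solution. By complementarity, $y=0$ is the only dual solution.

**Theorem 5.1.** *Let $\sigma>1/2$. Start on (8) from $(X,y,Z)=(I,0,I)$ with $\tau_0=1$, and use the incremental rule and the shortest step. Then the run is infinite and $\tau_{k+1}\asymp\tau_k^{3/2}$.*

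*Proof.* The residuals are $r_p=\tau(1,2)^T$ and $R_d=-\tau\operatorname{diag}(1,1,1,0)$. Hence

$$Z_1=\tau-y_1-y_2,\qquad Z_2=\tau-y_2,\qquad Z_3=\begin{bmatrix}\tau-y_1&-\kappa y_2\\-\kappa y_2&1\end{bmatrix}.$$

If $\widehat\theta=1$, then $\Delta X\Delta Z=0$ by (5), and $\Delta Z=C-Z$ by optimality. The first unit vector lies in the range of $\Delta Z_3$, so $\Delta X_1=\Delta W_{11}=0$. This contradicts $\Delta X_1+\Delta W_{11}=\tau$. Thus the run is infinite.

Let $u=y'(0)$. The limit of $(X_1,X_2,W_{11})$ on the path is

$$\big((1-u_1-u_2)^{-1},\ (1-u_2)^{-1},\ (1-u_1)^{-1}\big).$$

The primal constraints say that $u$ is stationary for the strictly concave function

$$3u_1+4u_2+\ln(1-u_1-u_2)+\ln(1-u_2)+\ln(1-u_1).$$

Hence $u=(0,1/2)$, and the limit is $(2,2,1)$.

By Lemma 4.1, the three sorting keys are asymptotic to $4/\tau$, $4/\tau$ and $1/\tau$. One scalar block gives a singular Schur complement, and the two together give a nonsingular one. For large $k$ the predictor therefore uses $J=\{3\}$, provided that this set passes (3).

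We compute the direction for $J=\{3\}$. Put $\xi=\tau+\gamma=o(\sqrt\tau)$ and $E=\operatorname{diag}(1,0)$. We have $\tilde W,\tilde Z_3=I+O(\sqrt\tau)$, and (1) gives

$$\tilde W+\Delta\tilde W=\operatorname{symm}(\tilde WE\tilde Z_3^{-1})=\tilde W^cE\tilde W^c+O(\gamma).$$

So $W_{11}+\Delta W_{11}=1+O(\xi)$ and $W_{12}+\Delta W_{12}=O(\xi)$. Also $\Delta\tilde W_{22}\to-1$, so $\delta_x/\tau$ is bounded away from zero.

The primal constraints now give $\Delta X_1,\Delta X_2=O(\xi)$. On the active blocks, (2) gives $Z_j+\Delta Z_j=-Z_j\Delta X_j/X_j=O(\tau\xi)$, so $y+\Delta y=O(\tau\xi)$. By Lemma 4.1, $y=y(\tau)+O(\tau\gamma)$, and hence

$$\Delta y=-\tau(0,1/2)+O(\tau\xi).$$

The scaled third block of $\mathcal A^T\Delta y$ therefore has diagonal entries $O(\xi)$ and off-diagonal entries $-\kappa\sqrt\tau/2+O(\xi)$. It follows that

$$\delta_\epsilon=(\kappa/\sqrt2+o(1))\sqrt\tau .$$

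Thus (3) holds for large $k$. By (5), $1-\widehat\theta$ is at least a constant times $\sqrt\tau$. Theorem 3.1 gives the reverse bound. □

For $\sigma\ge1$, the unreduced algorithm has order at least two on the same problem, by Lemma 4.2.

### 5.2 The Cost of a Reduced Corrector

Consider an LP with one constraint $\sum_jA_jX_j=b$, where all $A_j>0$. For a point with the residuals of parameter $\tau$, define

$$x_j=1+e_j=\frac{X_j}{X_j(\tau)},\qquad s_j=\frac{Z_j}{Z_j(\tau)},\qquad a_j=\frac{A_jX_j(\tau)}{A_1X_1(\tau)},\qquad v=\frac{A_1(y-y(\tau))}{Z_1(\tau)} .$$

Then $a_1=1$, $s_j=1-a_jv$ and $\sum_ja_je_j=0$. Since $x_js_j-1=e_j-a_jx_jv$, we have $\sum_ja_j(x_js_j-1)=-v\sum_ja_j^2x_j$. For $\|e\|_\infty\le1/2$, this gives

$$|v|/2\le\gamma\le\|e\|+2\|(a_j)\|\,|v|. \tag{9}$$

In these coordinates the corrector (1) is $v^+=v+\Delta v$, with

$$\Delta v=-v\,\frac{\sum_ja_j^2/s_j}{\sum_{j\notin J}a_j^2x_j/s_j},\qquad e_j^+=\begin{cases}a_j(v^++e_j\Delta v)/s_j,&j\notin J,\\ a_jv/s_j,&j\in J.\end{cases} \tag{10}$$

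For both predictor and corrector,

$$\delta_\epsilon=|\Delta v|\Big(\sum_{j\in J}a_j^2x_j^2\Big)^{1/2}. \tag{11}$$

For an unreduced corrector, (10) becomes

$$v^+=v\,\frac{\sum_ja_j^2e_j/s_j}{\sum_ja_j^2x_j/s_j}. \tag{12}$$

These formulas explain the loss. In our examples the predictor leaves $e$ tiny and $v$ of constant size. An unreduced corrector then makes both errors $O(\|e\|)$. A reduced corrector puts an error proportional to $v$ into $e$, and so destroys the primal accuracy gained in earlier iterations.

Our examples have $\nu$ *small blocks* with $a_2=\dots=a_{\nu+1}=a$, and possibly one more block with index $0$. Put $h=\nu a^2$.

**Lemma 5.1** (Unreduced Corrector Steps). *There is an absolute constant $c\in(0,1/100]$ with the following property. Let $a,h\le c$, and assume one of the following:*

- *$\nu=1$, block $0$ is absent, and $K=1/a$;*
- *$h\ge a$, $K\ge2$, and $a_0\le\min(a,c/K)$.*

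*Suppose that $ve_1\ne0$, $|v|\le c$ and $\|e\|_\infty\le\min(c,K|e_1|)$. Put $S=(a+h)|ve_1|$. Then unreduced corrector steps decrease $|v|$, and after $i\ge1$ of them*

$$(S/2)^{2^{i-1}}\le(a+h)|v|\le(2S)^{2^{i-1}},\qquad \|e\|_\infty\le2K(a+h)|v| .$$

*Proof.* See the Appendix. □

**Theorem 5.2** (Two Variables). *There is $\kappa_0>0$, depending only on $\alpha,\beta,\zeta$, such that the following holds for $0<\kappa\le\kappa_0$, $b\ge5$ and every $\sigma>0$. Start on*

$$\min\ 0\quad\text{s.t.}\quad X_1+\kappa X_2=b,\quad X\ge0$$

*from $(I,0,I)$ with $\tau_0=1$. Every run is infinite and satisfies $\tau_{k+1}\asymp\tau_k^2$. Moreover, for any permitted predictor steps:*

*(a) with unreduced correctors, $q_k=O(1)$ and $T(\varepsilon)=O(\Lambda(\varepsilon))$;*

*(b) with the incremental rule in the corrector, $q_k=\Lambda(\tau_k)+O(1)$ and $T(\varepsilon)=\frac12\Lambda(\varepsilon)^2+O(\Lambda(\varepsilon))$.*

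*Proof.* Assumption 2.1 holds, and the only dual solution is $Z=0$. We have $Z_j=\tau-A_jy$ and $r_p=\tau(b-1-\kappa)\ne0$.

If $\bar\theta=1$, then $\Delta Z=-Z$, and (2) gives $\Delta X=-\Delta X_\epsilon$. Since $\omega<1$, test (3) forces $\Delta X=0$, which contradicts $r_p\ne0$. So every run is infinite.

With $u=y'(0)$, we have $X_j(0)=1/(1-A_ju)$. The primal constraint gives $0<u<1$. For $\kappa\le1/2$, it follows that $X_2(0)<2$ and $X_1(0)>4$. Thus $a=a_2$ tends to a limit in $(0,\kappa)$.

*The predictor.* By (3), $\delta_\epsilon\to0$, so Lemma 4.2 gives $\Delta y/\tau\to-u$. If $j\in J$, then $\delta_\epsilon\ge A_jX_j|\Delta y|/\tau$, which is bounded away from zero. Hence $J=\emptyset$ for large $k$. Then (1) gives

$$y+\Delta y=\frac{r_p}{\sum_jA_j^2X_j/Z_j}\asymp\tau^2,\qquad \Delta X_j=\frac{A_jX_j(y+\Delta y)}{Z_j}\asymp\tau,\qquad \Delta Z_j=-Z_j+O(\tau^2).$$

So $\delta\asymp\tau$. The proximity $\bar\gamma$ after the predictor satisfies

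$$\big|\bar\gamma-\bar\theta^2\delta/(1-\bar\theta)\big|\le\gamma .$$

We have $\bar\gamma\le\beta$, and $\bar\theta^2\delta/(1-\bar\theta)\ge\beta-\alpha$ by (5). Consequently $1-\bar\theta\asymp\tau$ and $\bar\gamma\ge\beta-\alpha-o(1)$. For large $k$, the coordinates after the predictor therefore satisfy

$$\bar e=O(\gamma+\tau),\qquad (\beta-\alpha)/2\le|\bar v|\le1/2 .$$

*Part (a).* By (9), (10) and (12), the first corrector gives proximity $O(\|\bar e\|)=O(\bar\tau^{\min(\sigma,1)/2})$. By Theorem 3.1, a bounded number of further steps suffices.

*Part (b).* In this part, constants in $\asymp$ depend only on $\alpha$ and $\beta$. We take $\kappa_0$ small, and $k$ so large that $\|\bar e\|\le a^3$.

The sorting keys are $X_j(\bar\tau)^2x_j/(\bar\tau s_j)$, so block $1$ comes first at every point below. The rule thus uses $J=\{2\}$ whenever (4) permits it. For this set, (10) and (11) give

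$$v^+=\frac{v\,(e_1-a^2s_1/s_2)}{x_1},\qquad e_1^+=-\frac{a^2v}{s_2},\qquad e_2^+=\frac{av}{s_2},\qquad\delta_\epsilon\asymp a|v| .$$

At the first step, $\delta_\epsilon\asymp a$ and $\gamma\asymp1$, so the step is reduced. It gives

$$v=-a^2\bar v(1-\bar v+O(a)),\qquad e_1=-a^2\bar v(1+O(a)),\qquad \gamma\asymp|e_2|\asymp a .$$

At the second step, $\delta_\epsilon\asymp a^3$ and $\gamma^2\asymp a^2$, so this step is also reduced. It multiplies $v$ by $-a^2(1+\bar v+O(a))$, which leaves

$$|v|\asymp|e_1|\asymp a^4,\qquad\gamma\asymp|e_2|\asymp a^3 .$$

At the third step, reduction would give $\delta_\epsilon\asymp a^5$ against $\gamma^2\asymp a^6$. This step is therefore unreduced, and Lemma 5.1 applies with $S\asymp a^9$.

From then on, by that lemma and induction, $\gamma\asymp|v|=O(a^8)$, so reduction keeps failing (4). After $q\ge3$ steps, $\gamma\ge\frac12(S/2)^{2^{q-3}}$. Since $S$ is bounded below independently of $k$, we get $q_k\ge\Lambda(\tau_k)-O(1)$. The reverse bound is (6).

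Finally, $\tau_{k+1}\asymp\tau_k^2$ gives $\Lambda(\tau_k)=k+O(1)$. Both estimates for $T$ follow by summation. □

Every step on this LP forms at least one of the two terms of the Schur complement. So reduction also increases the total number of terms formed, by a factor of order $\Lambda(\varepsilon)$.

### 5.3 A Lower Bound for Every Step Rule

Fix $h\in(0,c]$ with $6\sqrt h\le C_\epsilon$. For a large integer $\nu$, put $a=\sqrt{h/\nu}\le h$, and consider

$$\min\ X_0\quad\text{s.t.}\quad X_0+X_1+a\sum_{j=2}^{\nu+1}X_j=1+\nu a,\quad X\ge0 . \tag{13}$$

Assumption 2.1 holds. We use the residuals $r_p=-\tau$ and $R_d=(0,-\tau,\dots,-\tau)$, for which the central path is

$$X(\tau)=(\tau,1,\dots,1),\qquad y(\tau)=0,\qquad Z(\tau)=(1,\tau,\dots,\tau).$$

The coordinates of Sect. 5.2 then have $a_0=\tau$ and $v=y/\tau$. Any choice of $\tau_0$, $e=0$ and small $v$ defines a starting point with these residuals.

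Below, $o(1)$ refers to $\tau\to0$ with $\nu$ and $\eta>0$ fixed. Lemma 5.2 shows how a reduced predictor turns a small $v$ into a limit on the step length. Lemma 5.3 shows how the corrector can produce a $v$ of nearly any prescribed exponent.

**Lemma 5.2** (Slow Predictors). *On (13), let $\|e\|_\infty\le\nu|v|$ and $0<|v|\le\tau^\eta$. Put $w=v+\Delta v$ for the predictor direction.*

*(a) If $J=\{2,\dots,\nu+1\}$, then $w=-(h+o(1))v$.*

*(b) If $J=\{1,\dots,\nu+1\}$ and $|v|\le\tau^{5/2+\eta}$, then $w=-(1+h+o(1))v/\tau^2$.*

*(c) If $J=\emptyset$, then $w=O(\tau|v|)$ and $\delta=O(\tau|v|)$.*

*In cases (a) and (b), test (3) holds for small $\tau$, and every permitted step satisfies*

$$1-\bar\theta\asymp|w|,\qquad c_0\le|\bar v|\le1/2,\qquad \bar e=o(1),\qquad\text{where } c_0=h(\beta-\alpha)/7. \tag{14}$$

*Proof.* Substitution in (1) gives

$$\Delta v=\frac{\tau e_0-v\sum_{j\ge1}a_j^2x_j/s_j}{\sum_{j\notin J}a_j^2x_j/s_j}.$$

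The numerator is $-(1+h+o(1))v$. The denominator is $1+o(1)$ in (a), and $(1+o(1))\tau^2$ in (b). In (c), $w=(\tau e_0+\tau^2vx_0/s_0)/(1+h+o(1))$. This proves the formulas for $w$.

For $j\ge1$, (1) also gives

$$\frac{\Delta Z_j}{Z_j}=-1-\frac{a_jw}{s_j},\qquad \frac{\Delta X_j}{X_j}=\begin{cases}a_jw/s_j,&j\notin J,\\ a_jv/s_j,&j\in J.\end{cases}$$

For block $0$, $\Delta Z_0/Z_0=-\tau\Delta v/s_0$ and $\Delta X_0/X_0=-1+\tau\Delta v/s_0$. This proves (c), and shows that $\delta_x/\tau\ge1-o(1)$. After a step of length $\theta<1$,

$$\bar v=v+\frac{\theta w}{1-\theta},\qquad \bar x_0=x_0\Big(1+\frac{\theta\tau\Delta v}{(1-\theta)s_0}\Big),\qquad \bar x_j=1+o(1)\quad(j\ge1). \tag{15}$$

In case (a), (9) and (11) give $\delta_\epsilon\le3\sqrt h|v|\le C_\epsilon\gamma$. In case (b), $\delta_\epsilon=o(\sqrt\tau)$. In both cases $\delta_\epsilon\to0$, so (3) holds.

In both cases we also have $|v|,|\Delta v|\le2|w|/h$, and therefore $\delta+\delta_\epsilon\le5|w|/h$ for small $\tau$. By (5),

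$$1-\bar\theta\le\frac{5|w|}{h(\beta-\alpha)},$$

and (15) gives $|\bar v|\ge c_0$.

Conversely, every trial point up to $\bar\theta$ satisfies $|\bar x_1(1-\bar v)-1|\le\beta$. Hence $|\bar v|\le\beta+o(1)\le1/2$. By (15), $\bar\theta<1$ and $|w|=O(1-\bar\theta)$. Then (15) also gives $\bar x_0=1+o(1)$. □

**Lemma 5.3** (Steering the Corrector). *Let $\nu$ be sufficiently large, and let $g$ lie in a fixed compact subset of $(0,\infty)$. Consider a point of (13) at parameter $\bar\tau$ with $c_0\le|\bar v|\le1/2$ and $\bar e=o(1)$. For small $\bar\tau$, there is a sequence of $q=\Lambda(\bar\tau)+O(1)$ corrector steps with the following properties.*

*(a) The first step has $\delta_\epsilon\le\nu^{-1/4}<\zeta c_0^2/4$, and the others are unreduced.*

*(b) The final point satisfies $|v^{(q)}|=\bar\tau^{\,g(1+O(1/\ln\nu))}$ and $\|e^{(q)}\|_\infty\le\nu|v^{(q)}|$. The constant in the exponent is independent of $\nu$.*

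*(c) Every earlier point has $\gamma\ge c_\nu|v^{(q)}|^{1/2}$, where $c_\nu>0$ does not depend on $\bar\tau$.*

*Proof.* Make $\ell$ small blocks inactive in the first step, where $1\le\ell\le\sqrt\nu$. In the limit $\bar e=0$ and $a_0=0$, (10) gives

$$v^{(1)}=-\frac{\bar v\,\ell a^2/s_2}{1/s_1+(\nu-\ell)a^2/s_2},\qquad e_1^{(1)}=\frac{v^{(1)}}{s_1},\qquad |e_j^{(1)}|\le a\quad(j\ne1).$$

Thus $|v^{(1)}|\asymp|e_1^{(1)}|\asymp\ell/\nu$, with constants independent of $\nu$ and $\ell$. Also $\delta_\epsilon\le\sqrt{h\ell/\nu}$ by (11).

By continuity, for small $\bar\tau$ these estimates hold up to a factor of two. This proves (a), and shows that Lemma 5.1 applies with $K=\nu$ and $S\asymp(\ell/\nu)^2$. For $q\ge2$ it gives

$$\ln(1/|v^{(q)}|)=2^{q-1}\big(\ln(\nu/\ell)+O(1)\big),$$

where the constant is independent of $\nu$, $\ell$ and $q$.

Choose $q$ such that $t=2^{1-q}g\ln(1/\bar\tau)$ lies in $[\frac12\ln\nu,\ln\nu]$, and put $\ell=\lfloor\nu\exp(-t)\rfloor$. Then $|\ln(\nu/\ell)-t|\le\ln2$. Together with the bound on $e$ in Lemma 5.1, this proves (b).

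By (12) and Lemma 5.1, $|v^{(q)}|=O(|v^{(q-1)}|^2)$. Since $|v|$ decreases along the sequence, (9) proves (c). □

**Theorem 5.3** (Every Step Rule). *For every $\sigma>0$ and $\eta>0$, there are an LP with at most two equality constraints and a permitted starting point with the following property. However the step lengths are chosen in $[\widehat\theta,\breve\theta]$, the active blocks can be chosen, subject to (3) and (4), so that the run is infinite and*

$$\limsup_{k\to\infty}\frac{\ln\tau_{k+1}}{\ln\tau_k}\le\lambda(\sigma)+3\eta,\qquad q_k=\Lambda(\tau_k)+O(1).$$

*Proof.* For $\sigma\ge3$, use Theorem 5.2(b). Otherwise we may assume that $\eta$ is small. We then choose $\nu$ large, and finally $\tau_0$ small.

*Case 1: $\sigma\le1/2$ or $5/4<\sigma<3$.* Put $p_0=\sigma$ in the first range and $p_0=\max(\sigma,5/2)$ in the second. Then $\sigma\le p_0$ and $p_0+3\eta<2\sigma$. On (13) we maintain

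$$|v|=\tau^p,\qquad p_0+\eta\le p\le p_0+3\eta,\qquad\|e\|_\infty\le\nu|v|. \tag{16}$$

Start with $e=0$ and $v=\tau_0^{p_0+2\eta}$.

Use the predictor of Lemma 5.2(a) in the first range, and that of Lemma 5.2(b) in the second. These give $\bar\tau\asymp\tau^{1+p}$ and $\bar\tau\asymp\tau^{p-1}$, respectively. In each case the exponent is at most $\lambda(\sigma)+3\eta$.

Now apply Lemma 5.3 with $g=p_0+2\eta$. Its first step passes (4), because $\gamma\ge c_0/2$. Its final point satisfies (16) at parameter $\bar\tau$, and passes the stopping test because $\gamma=O(\bar\tau^{\sigma+\eta})$. Every earlier point has $\gamma\ge c_\nu\bar\tau^{(p_0+3\eta)/2}>\bar\tau^\sigma$. So the loop stops after exactly these $q$ steps.

*Case 2: $1/2<\sigma\le5/4$.* Here the loop of Case 1 would stop before $|v|$ reached $\tau^{5/2}$. We use the direct sum of two copies of (13), which exchange roles at every iteration. The *first* copy limits the predictor and then keeps the corrector loop running. Meanwhile, the *second* copy is prepared for the next predictor.

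Put $i=2$ if $\sigma\le15/16$, and $i=1$ otherwise. Then $\sigma\le15/2^{i+2}<2\sigma$. Write $|v|=\tau^p$ in the first copy and $|v|=\tau^g$ in the second. We maintain $\|e\|_\infty\le\nu|v|$ in both copies, together with

$$\tfrac52+\eta\le p\le\tfrac52+3\eta,\qquad \big|p^*-(\tfrac52+2\eta)\big|\le\tfrac\eta2,\qquad\text{where } p^*=\frac{2^ig}{p-1}. \tag{17}$$

For small $\eta$, these conditions imply $\sigma+\eta\le g\le2\sigma-\eta$. They can be met at the start with $e=0$.

In the predictor, use Lemma 5.2(b) on the first copy and Lemma 5.2(c) on the second. The second copy leaves $\delta_\epsilon$ unchanged, and can only increase $\gamma$ and $\delta_x$. It adds $O(\tau)$ to $\delta$, which is negligible against the first copy's $|w|\asymp\tau^{p-2}$. Thus (3) holds, the proof of (14) applies to the first copy, and $\bar\tau\asymp\tau^{p-1}$. By (15), the second copy has $\bar v=(1+o(1))v$ and $\bar e=o(1)$.

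In the corrector loop, steer the first copy by Lemma 5.3, with target exponent

$$g^*=2^{-i}(\tfrac52+2\eta)(p^*-1).$$

On the second copy, call a step a *hold* if all its small blocks are inactive. When $v,e=o(1)$, (10) and (11) show that a hold gives

$$v^+=-(h+o(1))v,\qquad e_1^+=(1+o(1))v^+,\qquad\|e^+\|_\infty\le2|e_1^+|,\qquad\delta_\epsilon=O(|v|).$$

Hold at the first step, take $i$ unreduced steps, and hold at all remaining steps.

By Lemma 5.1 with $K=2$, the unreduced steps raise $|v|$ to the power $2^i$, up to constants. The $O(\Lambda(\bar\tau))$ holds contribute only a factor $\bar\tau^{o(1)}$. From step $i+1$ on, the second copy therefore has

$$|v|=\bar\tau^{\,p^*+o(1)}\le\bar\tau^{5/2+\eta}.$$

After $q$ steps, exchange the names of the copies. The new $p$ is $p^*+o(1)$, and the new $g$ is $g^*(1+O(1/\ln\nu))$. So (17) holds again, as do the bounds on $e$. Since the new $g$ lies in $[\sigma+\eta,2\sigma-\eta]$, the stopping test is first passed at step $q$, as in Case 1.

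It remains to check (4). At the first step, $\delta_\epsilon\le\nu^{-1/4}+o(1)<\zeta\gamma^2$. At every later hold, $\gamma>\bar\tau^\sigma\ge\bar\tau^{5/4}$, so

$$\delta_\epsilon=O(\bar\tau^{5/2+\eta})<\zeta\gamma^2 .$$

The run is therefore permitted. It satisfies $\ln\tau_{k+1}/\ln\tau_k\le3/2+3\eta+o(1)$, as required. □

### 5.4 The Exact Worst Case

**Theorem 5.4.** *Fix the parameters of Sect. 3.2. Consider all infinite runs on all problems that satisfy Assumption 2.1.*

*(a) The infimum of the Q-order is $1+\min(\sigma,1/2)$. The same holds over runs with the shortest step.*

*(b) Over runs with the longest step, the infimum of the Q-order is $\lambda(\sigma)$.*

*(c) Over all runs, and also over the runs with either one of these step rules,*

$$\sup\ \limsup_{\varepsilon\to0}\frac{T(\varepsilon)}{\Lambda(\varepsilon)^2}=\frac1{2\log_2\lambda(\sigma)} .$$

*Proof.* Part (a) follows from Theorems 3.1, 5.1 and 5.3. Part (b) follows from Theorems 4.1 and 5.3.

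For (c), write $\lambda=\lambda(\sigma)$, $\Lambda=\Lambda(\varepsilon)$ and $\Lambda_k=\Lambda(\tau_k)$. On the runs of Theorem 5.3, $q_k=\Lambda_k+O(1)$, and eventually $\Lambda_k-\Lambda_{k-1}\le\log_2(\lambda+4\eta)$. Summation gives

$$T(\varepsilon)\ge\frac{\Lambda^2}{2\log_2(\lambda+4\eta)}-O(\Lambda).$$

Conversely, fix any infinite run and $0<\eta<\lambda-1$. By Theorem 3.1, only $O(\Lambda)$ indices have $\tau_k>\varepsilon$. Call $k$ *long* if $\tau_k\le\tau_{k-1}^{\lambda-\eta}$. The values $\Lambda_k$ at long indices are at least $\log_2(\lambda-\eta)$ apart. By (6), these indices contribute at most

$$\frac{\Lambda^2}{2\log_2(\lambda-\eta)}+O(\Lambda)$$

to $T(\varepsilon)$.

If $\sigma\le5/2$, every large index is long. If $\sigma>5/2$ and a large index $k$ is not long, then $1-\bar\theta>\tau_{k-1}^{\lambda-1-\eta}$. By Lemma 4.3, its corrector loop starts at proximity $O(\tau_{k-1}^{\eta/2})=O(\tau_k^{\eta/4})$, so $q_k=O(1)$. Such indices contribute only $O(\Lambda)$. Letting $\eta\to0$ completes the proof. □

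## 6 Conclusions

Under the Slater condition and strict complementarity, neither Park's Q-order nor his bound on the number of corrector steps can be improved for the algorithm as stated. Requiring the longest predictor step raises the guaranteed order exactly when $\sigma>5/2$, and gives quadratic convergence exactly when $\sigma\ge3$. For every $\sigma$, reduction in the corrector can raise the number of Newton steps from order $\log\log(1/\varepsilon)$ to its square.

These results are asymptotic and assume exact arithmetic, so they do not contradict the savings observed in [1]. All our examples have infeasible starts and nonunique primal solutions. The exact worst case for feasible starts, for nondegenerate problems, or for the incremental rule with the longest step is not determined here.

## A Appendix: Proofs

*Proof of Lemma 4.1.* Starting from the scaled matrices, apply a congruence that makes the central point $(I,I)$. This congruence and its inverse are uniformly bounded. The iterate has the same residuals as the central point, so $(X-I)\bullet(Z-I)=0$.

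Write $X=Z^{-1}+Z^{-1/2}FZ^{-1/2}$ with $\|F\|=\gamma$, and put $d=\|Z^{1/2}-Z^{-1/2}\|$. The spectral norms of $Z^{\pm1/2}$ are at most $1+d$. Orthogonality gives

$$d^2=F\bullet(I-Z^{-1})\le\gamma(1+d)d .$$

Since $\gamma<1/2$, we get $d\le2\gamma$. Thus $Z-I$ and $X-I$ are $O(\gamma)$. □

*Proof of Lemma 5.1.* All implied constants here are absolute. Terms with index $0$ are omitted if that block is absent.

Each $x_j$ and $s_j$ is $1+O(c)$, and so is the denominator in (12). From $\sum_ja_je_j=0$ and $a_0K\le c$,

$$a\sum_{j\ge2}e_j=-(e_1+a_0e_0)=-(1+O(c))e_1 .$$

The numerator in (12) is therefore

$$\frac{e_1}{s_1}-\frac{a(e_1+a_0e_0)}{s_2}+\frac{a_0^2e_0}{s_0}=(1+O(c))e_1 .$$

So $v^+=(1+O(c))ve_1$ and $\Delta v=-(1+O(c))v$. For small $c$, (10) gives

$$|e_j^+|\le1.1\,a_j|v|\,(|e_1|+|e_j|). \tag{18}$$

Using $\sum_ja_je_j^+=0$ and (10), we obtain

$$e_1^+=-\frac{hv^+-a(e_1+a_0e_0)\Delta v}{s_2}-a_0e_0^+ .$$

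The two terms of the numerator are $(1+O(c))hve_1$ and $(1+O(c))ave_1$, so they do not cancel. By (18), the last term is $O(c)\,a|ve_1|$. For sufficiently small $c$, we conclude that

$$0.9\le\frac{|v^+|}{|ve_1|}\le1.1,\qquad0.9\le\frac{|e_1^+|}{(a+h)|ve_1|}\le1.1 . \tag{19}$$

By (18) and (19), $v^+e_1^+\ne0$, $|v^+|<|v|$ and $\|e^+\|_\infty\le c$. The bound $\|e^+\|_\infty\le K|e_1^+|$ is automatic in the first case of the lemma, because $e_2^+=-e_1^+/a$. In the second case, for $j\ne1$,

$$\frac{|e_j^+|}{|e_1^+|}\le\frac{1.1\,a(1+K)}{0.9\,(a+h)}\le\frac{11}{18}(1+K)\le K .$$

Thus the hypotheses are preserved. By (19),

$$S^2/2\le S^+\le2S^2,\qquad S/2\le(a+h)|v^+|\le2S,\qquad|e_1^+|\le2(a+h)|v^+| .$$

The lemma follows by induction. □
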